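# A Square-Root Law for the Size of Recursively Feasible Polyhedral MPC for Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to exponential order, the worst-case number of linear inequalities needed by recursively feasible model predictive control (MPC) under exogenous switching with dwell time $\tau$. Let $\mu$ be the growth rate of the number of admissible switching signals. The scheme must be feasible at $v$ given states that can be steered into invariant terminal polytopes in $N\ge\tau$ steps. At each instant it may use the switching history to choose among $\Lambda$ constraint systems, where $v\Lambda\le\mu^N$. A stabilizing scheme is constructed with $(v\mu^N/\Lambda)^{1/2}$ inequalities, up to polynomial factors. For one initial state and $\Lambda=1$, this is the square root of the size of the scenario tree. Conversely, for every $\varepsilon>0$ and all large $N$, there is one plant on which no recursively feasible polyhedral scheme improves on this count by more than a factor $\mu^{\varepsilon N}\mathrm{poly}(N)$, for any such $\tau$, $v$ and $\Lambda$. The plant has dimension polynomial in $N$ and an inverse-polynomial input bound, and its unconstrained LQR loop is stable under arbitrary switching.

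## 1 Introduction

When the mode of a constrained plant is chosen by its environment, a predictive controller must remain feasible for switches that it cannot foresee. A dwell-time restriction reduces the number of possible futures, but that number still grows exponentially with the length of the transient.

Existing designs handle these futures in different ways. Zhang et al. (2016) lengthen the dwell time until feasibility at the next switch is assured. Ong et al. (2016) enumerate admissible switching sequences online, in the tradition of min-max MPC (Scokaert and Mayne, 1998). Danielson et al. (2019) precompute control invariant sets. Recently, Zhao et al. (2026) combined a variable horizon with a precomputed *switching feasible set*. Their scheme predicts with the current mode only, yet asks for no more dwell time than the unconstrained closed loop. Its constraints depend on the past through a clock and a switch counter. This raises the question of how far precomputed sets and stored switching information can shrink the online problem.

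Known limitations do not answer it. Ahmadi and Jungers (2016) show that the complexity of Lyapunov functions is unbounded in fixed dimension. Villanueva and Houska (2026) show that verifying control invariance of a polytope is coNP-complete. Alves Lima et al. (2026) show that memory is not needed for the existence of a stabilizer under arbitrary switching. None of these results quantifies the size of a formulation with auxiliary variables.

Such formulations are governed by nonnegative rank (Yannakakis, 1991). The matrices of Fiorini et al. (2015) yield exponential bounds without a sharp exponent. Kwan et al. (2022) obtain nearly maximal nonnegative rank, but their bound on the ordinary rank, which corresponds here to the state dimension, is superpolynomial in the length of the index strings. Neither work treats a formulation that may be selected according to the past.

This paper makes three contributions.

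i) A scheme is designed that describes the early transient by its possible pasts and the late transient by its possible futures. Given invariant terminal polytopes, it needs about $(v\mu^N/\Lambda)^{1/2}$ inequalities when $v\Lambda\le\mu^N$.

ii) This exponent is shown to be optimal among recursively feasible polyhedral schemes, whatever their horizons, costs and auxiliary variables. One plant of polynomial dimension serves all dwell times $\tau\le N$ and all amounts of memory.

iii) On that plant, the switching feasible set of Zhao et al. (2026), computed with horizon at least $N$ and contraction factor near one, is shown to be nearly as large as the full scenario tree in exponent.

*Notation:* Logarithms are binary unless a base is shown, and $[j]=\{1,\dots,j\}$. The nonnegative rank $\operatorname{rank}_+\Phi$ is the least number of nonnegative rank-one matrices with sum $\Phi$. Entropy and mutual information are denoted by $H$ and $I$.

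Section 2 states the problem. Section 3 constructs the scheme, and Section 4 proves the lower bound. Section 5 treats the switching feasible set. Section 6 gives comparisons and Section 7 concludes. Two lemmas are proved in the Appendix.

## 2 Problem Formulation

Consider
$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad x_k\in\mathbb X_{\sigma(k)}\subset\mathbb R^n,\quad u_k\in\mathbb U_{\sigma(k)},\tag{1}$$
with $M\ge2$ stabilizable modes. The constraint sets are polytopes with the origin in their interiors. A signal is *admissible* if $\sigma(0)=1$ and every completed run of a mode lasts at least $\tau$ steps. At instant $k$ the controller knows $x_k$ and the *history* $h=(\sigma(0),\dots,\sigma(k))$.

The *phase* of $h$ is $p=(m,d)$, where $m=\sigma(k)$ and $d$ is the time since the current run began, capped at $\tau-1$. For $d<\tau-1$ the only transition is $(m,d)\to(m,d+1)$. The phase $(m,\tau-1)$ leads to itself and to every $(m',0)$ with $m'\ne m$. Let $\mu\in(1,M]$ solve
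$$\mu^\tau=\mu^{\tau-1}+M-1.\tag{2}$$
A *block* is a word of modes that begins with 1, ends with 2, and has all runs of length at least $\tau$. Every concatenation of blocks is admissible.

**Lemma 1.** (i) The number of paths with $t$ transitions from any phase lies in $[\mu^{t-\tau+1},\mu^{t+\tau-1}]$. From $(1,0)$ it is at most $\mu^t$. (ii) $\mu^\tau\le2M\tau$. (iii) For $L>3\tau$ there are at least $\mu^{L-3\tau}$ blocks of length $L$.

*Proof.* Give $(m,d)$ the weight $\mu^d\in[1,\mu^{\tau-1}]$. By (2), the successors of a phase have total weight $\mu$ times its own. This gives (i).

Since $\mu^\tau\ge2$, we have $1-1/\mu\ge1-2^{-1/\tau}\ge1/(2\tau)$. Then $\mu^\tau(1-1/\mu)=M-1$ gives (ii).

For (iii), take any admissible word with $L-2\tau$ letters, repeat its last letter $\tau$ more times, and append $\tau$ copies of mode 2. By (i), this produces at least $\mu^{L-3\tau}$ distinct blocks. ∎

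Let $P_m$ and $K_m$ be the Riccati solution and LQR gain for weights $Q_m,R_m\succ0$, and put $\bar A_m=A_m+B_mK_m$.

**Assumption 1.** The system $x_{k+1}=\bar A_{\sigma(k)}x_k$ is uniformly exponentially stable under dwell time $\tau$. For each phase $p=(m,d)$ there is a polytope $\mathcal T_p$ with $0\in\mathcal T_p\subseteq\mathbb X_m$, $K_m\mathcal T_p\subseteq\mathbb U_m$, and $\bar A_m\mathcal T_p\subseteq\mathcal T_{p'}$ whenever $p\to p'$. The sets $\mathbb X_m,\mathbb U_m,\mathcal T_p$ are together described by at most $c$ inequalities.

The stability requirement follows from the dwell-time condition of Zhao et al. (2026). The choice $\mathcal T_p=\{0\}$ always meets the set inclusions.

Define $\mathcal D_{0,p}=\mathcal T_p$ and
$$\mathcal D_{t+1,p}=\{x\in\mathbb X_m:\exists u\in\mathbb U_m\ \text{ with }\ A_mx+B_mu\in\mathcal D_{t,p'}\ \text{ for all } p\to p'\}.$$
Thus $\mathcal D_N:=\mathcal D_{N,(1,0)}$ consists of the initial states that a causal controller can bring to the terminal sets in $N$ steps. The *scenario tree* describes $\mathcal D_{t,p}$ using a state and an input for each path with at most $t$ transitions from $p$. By Lemma 1, it has at most
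$$2cM\tau(t+1)\mu^t\tag{3}$$
inequalities.

**Definition 1.** A *polyhedral scheme* assigns to each admissible history $h$ a finite system of linear equations and inequalities in the state $x$, the input $u$ and any auxiliary variables. Its feasible set $\mathcal F_h$ consists of the $x$ for which the system is solvable. Any rule may select the applied input from the solutions. The *size* $s$ is the largest number of inequalities in a system used at an instant $k\le N$. The *memory* $\Lambda$ is the largest number of distinct systems used at one such instant. The scheme *covers* $\mathcal X$ if $\mathcal X\subseteq\mathcal F_{(1)}$.

**Definition 2.** The scheme is *recursively feasible* if the following holds for every admissible $h$, with current mode $m$, and every $x\in\mathcal F_h$. The state lies in $\mathbb X_m$, the applied input lies in $\mathbb U_m$, and $A_mx+B_mu\in\mathcal F_{h'}$ for every admissible one-step extension $h'$ of $h$.

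This is the property that the usual shift argument of MPC establishes. Constraints that depend only on time, mode, a clock and a switch counter have $\Lambda\le M(N+1)^2$.

The objective is to find the least size that suffices, in the worst case, to cover the convex hull of $v$ points of $\mathcal D_N$ with a given memory.

## 3 Recursive Feasibility at Square-Root Size

Let $\mathcal X$ be the convex hull of $v$ points of $\mathcal D_N$. For each point, fix a causal policy that keeps the state in $\mathcal D_{N-k,p}$ at every instant $k\le N$, where $p$ is the current phase. Given $\Lambda_0\ge1$ with $v\Lambda_0\le\mu^N$, put
$$S=(v\mu^N/\Lambda_0)^{1/2},\qquad k_0=\lfloor\log_\mu\Lambda_0\rfloor,\qquad k_1=\lfloor N-\log_\mu S\rfloor .$$
Then $0\le k_0\le k_1\le N$.

Call two histories ending at instant $k$ *equivalent* if they have the same phase and agree up to instant $\min\{k,k_0\}$. For a history $h$ ending at instant $k$ in phase $p$, define $\mathcal G_h$ as follows.

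- If $k\le k_1$, it is the convex hull of the origin and all states $x_k$ produced by the $v$ policies along histories equivalent to $h$.
- If $k_1<k\le N$, it is $\mathcal D_{N-k,p}$.
- If $k>N$, it is $\mathcal T_p$.

The online problem is
$$\begin{aligned}\min_u\quad&\|x\|_{Q_m}^2+\|u\|_{R_m}^2+\|A_mx+B_mu\|_{P_m}^2\\ \text{s.t.}\quad&x\in\mathbb X_m,\quad u\in\mathbb U_m,\\&A_mx+B_mu\in\mathcal G_{h'}\ \text{ for every admissible one-step extension }h'.\end{aligned}\tag{4}$$
The convex hulls are written with convex weights, and the sets $\mathcal D_{t,p}$ with scenario trees.

**Theorem 1.** Under Assumption 1, scheme (4) covers $\mathcal X$, is recursively feasible, and is exponentially stabilizing on its initial feasible set. Moreover,
$$\Lambda\le M\tau\Lambda_0,\qquad s\le3cM^2\tau N\,(v\mu^N/\Lambda_0)^{1/2}.$$

*Proof.* **Feasibility.** It suffices to show $\mathcal G_h\subseteq\mathcal F_h$ for all $h$. By convexity, $\mathcal G_h\subseteq\mathcal D_{N-k,p}$ for $k\le N$. For $k\ge k_1$, the inclusion therefore follows from the definition of $\mathcal D_{t,p}$ or from Assumption 1.

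Let $k<k_1$, and take a generator of $\mathcal G_h$ produced along a history $\tilde h$ equivalent to $h$. Its policy gives an admissible input and a successor state, neither of which depends on the next mode. Appending the same admissible mode to $h$ and $\tilde h$ preserves equivalence. Hence the successor lies in every $\mathcal G_{h'}$. The origin is feasible with $u=0$, and convexity gives the inclusion.

**Size.** Problem (4) depends only on the equivalence class of $h$. At each instant there are at most $M\tau\mu^{k_0}\le M\tau\Lambda_0$ classes. By Lemma 1, a convex hull has at most
$$1+v\mu^{k_1-k_0+\tau-1}\le1+\mu^\tau S\le3M\tau S$$
generators. A tree has depth $t\le N-k_1-1<\log_\mu S$, so by (3) it has at most $2cM\tau NS$ inequalities. Problem (4) contains at most $M$ such sets and $c$ further inequalities.

**Stability.** Once the auxiliary variables are projected out, (4) is a strictly convex parametric quadratic program. Its minimizer is continuous and piecewise affine on a polytope (Bemporad et al., 2002), and it vanishes at the origin. Hence $\|x_k\|\le C_0\|x_0\|$ for $k\le N$ and some constant $C_0$. For $k\ge N$ the state lies in $\mathcal T_p$, where the unconstrained minimizer $K_mx$ is feasible. Assumption 1 then gives exponential decay. ∎

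**Remark 1.** Control by convex combinations of stored states goes back to Gutman and Cwikel (1986), and the balancing is the meet-in-the-middle idea of Horowitz and Sahni (1974). The saving is online, since computing the $v$ policies may still require the whole tree.

**Remark 2.** For $\Lambda_0=1$, the construction also yields a switching feasible set of square-root size, with contraction factor one. Let $\mathcal H_m$ be the convex hull of all $\mathcal G_h$ with current mode $m$, and put $\Xi=\bigcap_m\mathcal H_m$. The phase $(m,\tau-1)$ has a successor in every mode. So from each such $\mathcal G_h$, and by convexity from $\mathcal H_m$, mode $m$ can keep the state in $\Xi$ from step $\tau$ onward. The formula of Balas (1998) describes $\Xi$ with $\mathrm{poly}(c,M,\tau,N)\,S$ inequalities.

## 4 Lower Bound

The plant below records the first part of the switching signal and reads the second part as a list of queries about that record. A feasible set used between the two parts must contain many records and be safe for all queries.

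### 4.1 Nonnegative Rank

The first lemma is the factorization argument of Yannakakis (1991).

**Lemma 2.** Let $\mathcal F$ be a projection of a polyhedron given by equations and $s$ inequalities. If $x_a\in\mathcal F$ and the affine functions $\phi_w$ are nonnegative on $\mathcal F$, then $\operatorname{rank}_+(\phi_w(x_a))_{a,w}\le s+1$.

*Proof.* By Farkas' lemma, each $\phi_w$ agrees on the polyhedron with a nonnegative combination of the $s$ slacks and the constant 1. Evaluate at a preimage of each $x_a$. ∎

Let $b\ge1$, $q=2^b$ and $V=\mathbb F_2^b$. Let $W$ be the set of the $2q$ affine functions $V\to\mathbb F_2$. For $a\in V^\ell$ and $w\in W^\ell$, put
$$z(a,w)=\#\{i:w_i(a_i)=1\}.$$

**Lemma 3.** Let $r\ge0$ be an integer, and let $\mathcal Y\subseteq V^\ell$ satisfy $|\mathcal Y|\ge2^{-r}q^\ell$. If a nonnegative matrix $\Phi$ on $\mathcal Y\times W^\ell$ satisfies $|\Phi-(1-z)^2|\le\gamma\le1/2$ entrywise, then
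$$\log\operatorname{rank}_+\Phi\ge\ell\big((1-6\gamma)b-\log(64b)\big)-r-\log(4b\ell^3).$$

A scheme with memory may restrict each feasible set to a sparse collection of records. The next lemma extracts a dense collection from any large one. Identify $V^\kappa$ linearly with the field of $q^\kappa$ elements. A *record* is a string $a\in(V^\kappa)^r$ of $r$ *groups*. For a field element $\theta$, let $\theta a$ be the groupwise product, read as $\kappa r$ symbols of $V$.

**Lemma 4.** For every nonempty set $\mathcal A$ of records, there are $\theta$ and $J\subseteq[\kappa r]$ such that
$$b|J|\ge\log|\mathcal A|-r\big(b+\log(4\kappa b)\big)$$
and the projection of $\theta\mathcal A$ onto $J$ has at least $2^{-r}q^{|J|}$ elements.

Lemmas 3 and 4 are proved in the Appendix.

### 4.2 The Plant

Fix $M\ge2$ and $\varepsilon\in(0,1)$, and let $N$ be large. Put $\kappa=\lceil5/\varepsilon\rceil$ and $\gamma=1/(6\kappa)$. Let $b$ be the least positive integer with
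$$b\ge\kappa\max\{\log(4N(2MN)^4),\ \log(64\kappa b)\}.\tag{5}$$
Then $b=O(\log N)$. Here and below, implied constants depend only on $M$ and $\varepsilon$.

For $\tau\in[N]$, put $L=3\tau+\lceil\log_\mu(4qN)\rceil$. By Lemma 1 and (5), there are at least $4qN$ blocks of length $L$, and
$$b\le L\log\mu\le(1+1/\kappa)b.\tag{6}$$
Encode the symbols of $V$ by distinct blocks. Likewise encode the *queries* $(j,w)\in[2N]\times W$ by distinct blocks.

The plant has one *module* for each integer tuple $(\tau,r_0,r,\ell)$ with
$$\tau\in[N],\quad0\le r_0\le r,\quad1\le r\le2N/\kappa,\quad\ell\ge1,\quad T:=(\kappa(r-r_0)+\ell)L\le N-2.$$
In this module, the first $r_0$ groups of a record are supplied by the initial state. The other groups are spelled by the switching signal, one block per symbol, before the instant $k_*=\kappa(r-r_0)L$. The next $\ell$ windows of $L$ steps carry queries.

Fix $\theta$. A *test* consists of an index $i\in[\ell]$, a query $(j,w)$ with $j\le\kappa r$, and a value of the group containing position $j$ for which $w((\theta a)_j)=1$. The test is *passed* if query window $i$ spells $(j,w)$ and that group is supplied or spelled with that value. A test thus prescribes the mode at certain instants. Whatever the signal, at most one test is passed for each $i$.

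For each $\theta$ and each set $\alpha$ of at most two of its tests, the module has a delay line with cells $x_{\alpha,0},\dots,x_{\alpha,T}$. It also has an output cell $y_\theta$. The matrix $A_m$ acts by
$$x_{\alpha,0}^+=0,\qquad x_{\alpha,t+1}^+=\chi_{\alpha,t}(m)\,x_{\alpha,t},\qquad y_\theta^+=\sum_\alpha\omega_\alpha x_{\alpha,T}.\tag{7}$$
Here $\chi_{\alpha,t}(m)=0$ if some test in $\alpha$ prescribes a mode other than $m$ at instant $t$, and $\chi_{\alpha,t}(m)=1$ otherwise. The sum runs over the lines of $\theta$. The weights $\omega_\alpha$ are $1-\ell^{-2}$, $\ell^{-2}$ and $-2\ell^{-2}$ for $|\alpha|=0,1,2$, respectively.

The module has one *initial state* for each of the $q^{\kappa r_0}$ values of the first $r_0$ groups. In that state, $x_{\alpha,0}=1$ if no test in $\alpha$ contradicts those groups. All other cells vanish.

Let $A_m$ be block diagonal over all modules, with total dimension $n$, and put
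$$B_m=I,\quad\mathbb X_m=[-1,1]^n,\quad\mathbb U_m=[-\eta,\eta]^n,\quad\eta=\frac{\gamma}{8nN^3},\quad e=\frac{\gamma}{4N^2},\quad\delta=\frac{\gamma}{2N^2}.$$
For $v\ge1$, choose $v$ points whose components run through all initial states of each module with $q^{\kappa r_0}\le v$, repetitions allowed, and vanish in the other modules. Let $\mathcal X_v$ be their convex hull. In particular, $\mathcal X_1$ is a single state.

**Proposition 1.** The plant has the following properties.

(i) $n=N^{O(1)}$.

(ii) From an initial state of a module, under zero input and any signal, the state stays in $[0,1]^n$ and vanishes by instant $N$. If $z$ tests of $\theta$ are passed, then $y_\theta=1-(1-z)^2/\ell^2$ at instant $T+1$.

(iii) Over at most $N$ steps, admissible inputs change each coordinate by at most $e$ relative to the zero-input trajectory.

(iv) For $Q_m=I$ and $R_m$ a small multiple of $I$, one has $\|\bar A_m\|_2\le1/2$. For every $\tau$, Assumption 1 holds with $c=6n$, and $\mathcal X_v\subseteq\mathcal D_N$.

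*Proof.* There are $O(N^4)$ modules. Each has $q^\kappa$ values of $\theta$, and each $\theta$ has at most $4N^2q^{\kappa+1}$ tests. Since $q=N^{O(1)}$, (i) follows.

A unit entry reaches $x_{\alpha,T}$ at instant $T$ exactly when all tests in $\alpha$ are passed. Hence at instant $T+1$,
$$y_\theta=1-\frac{1-z+2\binom z2}{\ell^2}=1-\frac{(1-z)^2}{\ell^2}\in[0,1].$$
At all other instants $y_\theta=0$. The lines are empty after instant $T$. This proves (ii).

No row of (7) reads an output cell, so every product of the matrices $A_m$ has $\infty$-norm at most $2n$. Since $2nN\eta=e$, (iii) follows.

For $R_m=\rho I$, we have $\bar A_m=\rho(\rho I+P_m)^{-1}A_m$ with $P_m\succeq I$. A small $\rho$ gives $\|\bar A_m\|_2\le1/(2\sqrt n)$, and hence $\|\bar A_m\|_\infty\le1/2$. A small cube then serves as every $\mathcal T_p$. Finally, (ii) gives $\mathcal X_v\subseteq\mathcal D_N$. ∎

By (iv), the dwell-time condition of Zhao et al. (2026) already holds with dwell time one.

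### 4.3 Size of Recursively Feasible Schemes

Fix a module. For $j\in[\kappa r]^\ell$ and $w\in W^\ell$, consider the signal that spells the queries $(j_1,w_1),\dots,(j_\ell,w_\ell)$ and then stays in mode 1. Let $\psi_{\theta,j,w}(x)$ be the value of $y_\theta$ after $\ell L+1$ steps from $x$, under this signal and zero input. It is linear in $x$. Write $(\theta a)_j\in V^\ell$ for the symbols of $\theta a$ at positions $j_1,\dots,j_\ell$.

**Lemma 5.** Let $\mathcal F$ be as in Lemma 2, and let $\mathcal A$ be a set of records with $\log|\mathcal A|\ge b(\ell+2r)$. Suppose there are points $x(a)\in\mathcal F$, $a\in\mathcal A$, such that for all $\theta,j,w$,
$$\psi_{\theta,j,w}\le1+e\quad\text{on }\mathcal F,\tag{8}$$
$$\Big|\psi_{\theta,j,w}(x(a))-1+\ell^{-2}\big(1-z((\theta a)_j,w)\big)^2\Big|\le e+\delta.\tag{9}$$
Then
$$\log(s+1)\ge(1-2/\kappa)b\ell-r-\log(4bN^3).$$

*Proof.* Lemma 4 and (5) give $\theta$ and $J$ with $|J|\ge\ell$. Let $j$ list $\ell$ distinct elements of $J$. Dropping coordinates does not reduce density, so $\mathcal Y=\{(\theta a)_j:a\in\mathcal A\}$ has at least $2^{-r}q^\ell$ elements.

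Choose one record $a$ for each element of $\mathcal Y$, and form the matrix with entries
$$\ell^2\big(1+e-\psi_{\theta,j,w}(x(a))\big),\qquad w\in W^\ell.$$
By (8) and Lemma 2, its nonnegative rank is at most $s+1$. By (9), it differs from $(1-z)^2$ by at most $\ell^2(2e+\delta)\le\gamma$. Apply Lemma 3, using $6\gamma=1/\kappa$ and $\log(64b)\le b/\kappa$. ∎

**Theorem 2.** For every $M\ge2$ and $\varepsilon\in(0,1)$, there is a constant $C$ such that for all large $N$ the plant of Section 4.2 has $n\le N^C$, $\eta,\delta\ge N^{-C}$, and the following property. Let $1\le\tau\le N$, $1\le v\le\mu^N$ and $\vartheta\in[1-\delta,1]$. Every recursively feasible polyhedral scheme with memory $\Lambda$ that covers $\vartheta\mathcal X_v$ under dwell time $\tau$ satisfies
$$s+1\ge N^{-C}\mu^{-\varepsilon N}\Big(\frac{v\mu^N}{\Lambda}\Big)^{1/2}.$$

*Proof.* The bounds on $n,\eta,\delta$ follow from Proposition 1(i).

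**Choice of module.** Put $\beta=N\log\mu$ and $S=(v\mu^N/\Lambda)^{1/2}$, so that $\log S\le\beta$. Define
$$n_w=\Big\lfloor\frac{N-2}{L}\Big\rfloor,\qquad r_0=\Big\lfloor\frac{\log v}{\kappa b}\Big\rfloor,\qquad n_s=\kappa r_0+n_w.$$
Here $n_w$ counts the available windows, and $n_s$ adds the symbols supplied by the initial state. By (5) and (6),
$$(1-1/\kappa)\beta-2b\le bn_w\le\beta,\qquad bn_s\le2\beta,\qquad n_s\le2N.\tag{10}$$
Set
$$\ell=\min\Big\{n_w,\ \Big\lfloor\tfrac12\Big((1-2/\kappa)n_s-\kappa-\frac{\log\Lambda}{b}\Big)\Big\rfloor\Big\}.$$
Using (10) and $b\kappa r_0\ge\log v-\kappa b$, both entries of the minimum give
$$b\ell\ge\log S-\frac{5\beta}{2\kappa}-(\kappa+2)b.\tag{11}$$
If $\ell\le0$, then (11) and $\log(s+1)\ge0$ already prove the claim.

Otherwise put $r=\lfloor(n_s-\ell)/\kappa\rfloor$. Then $r_0\le r\le2N/\kappa$ and $\kappa(r-r_0)+\ell\le n_w$. From $\kappa r\ge n_s-\ell-\kappa$ and $r\le n_s/\kappa$, we also get
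$$b\kappa r-\log\Lambda\ge b(\ell+2r).\tag{12}$$
In particular $r\ge1$, so $(\tau,r_0,r,\ell)$ indexes a module.

**Choice of feasible set.** For each record $a$, start from $\vartheta$ times a generator of $\mathcal X_v$ that supplies its first $r_0$ groups. Let the signal spell the other groups and take the value 1 at instant $k_*$. Denote the closed-loop state at that instant by $x(a)$.

One constraint system is used at instant $k_*$ for a set $\mathcal A$ of at least $q^{\kappa r}/\Lambda$ records. Its feasible set $\mathcal F$ contains $x(a)$ for all $a\in\mathcal A$. By (12), $\mathcal A$ is large enough for Lemma 5.

Every list of queries is an admissible continuation. By recursive feasibility, from every point of $\mathcal F$ some admissible inputs keep $y_\theta\le1$ along it. Proposition 1(iii) gives (8).

The number $\psi_{\theta,j,w}(x(a))$ is the output of the trajectory that uses the closed-loop inputs before $k_*$ and zero inputs afterwards. Relative to Proposition 1(ii), the inputs change it by at most $e$, and the factor $\vartheta$ changes it by at most $\delta$. This gives (9).

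**Conclusion.** By (10), $b\ell\le\beta$ and $r\le2\beta/(\kappa b)\le\beta/(2\kappa)$. Lemma 5 and (11) yield
$$\log(s+1)\ge\log S-\frac{5\beta}{\kappa}-(\kappa+2)b-\log(4bN^3).$$
Since $5/\kappa\le\varepsilon$ and $b=O(\log N)$, the claim follows. ∎

**Remark 3.** Theorem 2 measures the cost of guaranteeing feasibility in the sense of Definition 2. It does not bound the complexity of controllers that respect the constraints without this guarantee. On the present plant, the zero input does so from $\mathcal X_v$. The theorem also does not cover conic or integer constraints, or plants of fixed dimension.

## 5 Size of the Switching Feasible Set

Algorithm 1 of Zhao et al. (2026) takes a factor $\lambda$, a terminal set $\mathcal T_\infty$, and horizons $N_m^{\max}>N_m^{\min}\ge1$ with $\Delta N_m=N_m^{\max}-N_m^{\min}\le\tau$. It starts from the set $\Xi_0$ of states from which each mode can respect the constraints for $\tau-1$ steps.

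A point of $\Xi_i$ is kept in $\Xi_{i+1}$ if, under each fixed mode $m$, it has a constraint-admissible trajectory that lies in $\lambda\Xi_i$ at steps $\Delta N_m,\dots,N_m^{\max}-1$ and in $\mathcal T_\infty$ at step $N_m^{\max}$. The algorithm stops at a fixed point. Because it keeps every state that it can, it forgoes the square-root saving.

**Theorem 3.** Consider the plant of Section 4.2 for large $N$. Let $\tau\le N$, $N_m^{\max}\ge N$ and $\lambda\in[1-\delta/N,1]$, and let $\mathcal T_\infty$ be a polytope containing the origin. Every description of $\Xi_i$, $i\ge N$, by equations and $s$ inequalities, with auxiliary variables allowed, satisfies
$$s+1\ge N^{-C}\mu^{(1-\varepsilon)N},$$
where $C$ depends only on $M$ and $\varepsilon$. The same holds for the output of the algorithm if it stops.

*Proof.* With $\beta$ and $n_w$ as above, take $\ell=n_w$. If $\ell=0$, the claim follows from (10). Otherwise use the module with $r_0=r=\lceil\ell/(\kappa-2)\rceil$, which exists for large $N$. Let $\mathcal A$ consist of all records, so that $\log|\mathcal A|=b\kappa r\ge b(\ell+2r)$.

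**Inner bound.** Let $\mathcal E$ consist of the points $\lambda^{N-t}x_t$, $0\le t\le N$, where $(x_t)$ is a zero-input trajectory from an initial state of this module under any signal. By Proposition 1(ii), $0\in\mathcal E\subseteq\Xi_0$.

Suppose $\mathcal E\subseteq\Xi_i$. After $t\ge1$ zero-input steps, a point of $\mathcal E$ lies in $\lambda^t\mathcal E$. This set is contained in $\lambda\Xi_i$, because $\Xi_i$ is convex and contains the origin. After $N_m^{\max}$ steps the point is zero. Hence $\mathcal E\subseteq\Xi_{i+1}$.

Let $x(a)$ be $\lambda^N$ times the initial state that supplies $a$. These points lie in every $\Xi_i$, and they satisfy (9) since $\lambda^N\ge1-\delta$.

**Outer bound.** A list of queries has at most $N-2$ runs. Each run has length in $[\tau,L]\subseteq[\Delta N_m,N_m^{\max}-1]$, so during one run the state can be steered from $\Xi_{i'+1}$ into $\Xi_{i'}$, for any $i'$. From $\Xi_i$ with $i\ge N$, the state can therefore finish the queries in $\Xi_1$ and respect the constraints for one more step. Proposition 1(iii) gives (8).

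Since $r\le\ell\le\beta/b\le\beta/\kappa$, Lemma 5 and (10) give
$$\log(s+1)\ge(1-4/\kappa)\beta-2b-\log(4bN^3).$$
This proves the bound. A fixed point equals all later iterates, which proves the last assertion. ∎

## 6 Comparisons

Table 1 evaluates the two rates from (2).

*Table 1. Worst-case growth of the size per step of $N$, for two modes and polynomial memory.*

| Dwell time $\tau$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Whole domain $\mathcal D_N$: $\mu$ | 2.000 | 1.618 | 1.466 | 1.380 | 1.325 |
| Polynomially many initial states: $\sqrt\mu$ | 1.414 | 1.272 | 1.211 | 1.175 | 1.151 |

• *Comparison with longer dwell times (Zhang et al., 2016).* Lemma 1(ii) and (2) give $\tau/\ln(2M\tau)\le\mu^\tau\le2M\tau$, so $\ln\mu\sim(\ln\tau)/\tau$. Take $\varepsilon<1/2$. By Theorems 1 and 2, the single state $\mathcal X_1$ can be covered with polynomial size and memory if and only if $\tau=\Omega(N)$. Yet dwell time one suffices for both stability and constraint satisfaction. Reducing the dwell time to its unconstrained value can thus force an exponential increase in size.

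• *Comparison with enumeration (Ong et al., 2016).* Theorem 2 with $v=\lfloor\mu^N\rfloor$ shows that, with polynomial memory, the scenario tree has the optimal exponent for covering $(1-\delta)\mathcal D_N$. For polynomially many initial states, Theorem 1 halves that exponent.

• *Comparison with clocks and counters (Zhao et al., 2026).* For $v\Lambda\le\mu^N$, the trade-off is $s^2\Lambda\approx v\mu^N$ to exponential order. Two bits of stored switching history buy one halving of the size. A clock and a switch counter hold $O(\log N)$ bits during the transient, so they leave the worst-case exponent unchanged.

## 7 Conclusion

For recursively feasible polyhedral MPC with $\tau\le N$ and $v\Lambda\le\mu^N$, the worst-case size is $(v\mu^N/\Lambda)^{1/2}$ to exponential order. Convex hulls of pasts followed by trees of futures attain this size, and a plant of polynomial dimension shows that the exponent cannot be lowered. The sharp exponent for semidefinite constraints and the behavior in fixed dimension are not settled here.

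## Appendix A: Proof of Lemma 3

The polynomial $(1-z)^2$ is the one used by Fiorini et al. (2015), and composition with inner products follows Göös et al. (2016). The entropy method follows Braverman and Moitra (2013) and Braun and Pokutta (2016), with the conditioning of Barak et al. (2013). What is needed here is a coefficient of $b\ell$ close to one.

**Reduction to all rows.** A fixed point is missed by $2^rb\ell$ independent uniform translates of $\mathcal Y$ with probability at most $\exp(-b\ell)<q^{-\ell}$. Hence some $2^rb\ell$ translates cover $V^\ell$. Since $z(a+t,w)=z(a,w(\cdot+t))$, each translate carries a column permutation of $\Phi$ that approximates $(1-z)^2$ within $\gamma$. Taking each row from one translate gives a matrix on $V^\ell\times W^\ell$ of nonnegative rank at most $2^rb\ell\operatorname{rank}_+\Phi$.

It therefore suffices to show, for $\mathcal Y=V^\ell$, that
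$$\log\operatorname{rank}_+\Phi\ge\ell\big((1-6\gamma)b-\log(64b)\big)-\log(4\ell^2).\tag{A.1}$$

Write $\Phi(a,w)=\sum_\pi f_\pi(a)g_\pi(w)$ with $\operatorname{rank}_+\Phi$ nonnegative terms. Let $Z\subset V\times W$ consist of the pairs in which the function vanishes at the point. Both $Z$ and its complement have $q^2$ elements.

Draw $(\mathbf a,\mathbf w)$ uniformly from $Z^\ell$, where $\Phi\ge1/2$. Then draw $\Pi=\pi$ with probability $f_\pi(\mathbf a)g_\pi(\mathbf w)/\Phi(\mathbf a,\mathbf w)$.

**Step 1: dependence given $\Pi$.** We have
$$\Pr(a,w\mid\pi)\le\frac{2f_\pi(a)g_\pi(w)}{q^{2\ell}\Pr(\pi)}.$$
Mutual information is at most the relative entropy to any product distribution. Use the product proportional to $f_\pi g_\pi$, average over $\pi$, and apply Jensen's inequality:
$$I(\mathbf a;\mathbf w\mid\Pi)\le\log\frac{2\sum_\pi\|f_\pi\|_1\|g_\pi\|_1}{q^{2\ell}}\le\ell+\log(4\ell^2).\tag{A.2}$$
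The last step holds because the sum over $\pi$ equals the sum of the $(2q^2)^\ell$ entries of $\Phi$, each of which is at most $2\ell^2$.

**Step 2: one coordinate.** Fix $i$ and a value of $\Gamma_i=(\mathbf a_{<i},\mathbf w_{>i})$. Conditionally on this value, $\mathbf a_{>i}$, $\mathbf w_{<i}$ and the pair $(\mathbf a_i,\mathbf w_i)$ are independent. Average $f_\pi$ over $\mathbf a_{>i}$ and $g_\pi$ over $\mathbf w_{<i}$. This gives functions $\bar f_\pi$ on $V$ and $\bar g_\pi$ on $W$ such that
$$\Pr(a_i,w_i,\pi\mid\Gamma_i)\le\frac{2\bar f_\pi(a_i)\bar g_\pi(w_i)}{q^2}\ \text{ on }Z,\qquad\sum_\pi\bar f_\pi\bar g_\pi\le\gamma\ \text{ off }Z.\tag{A.3}$$
The second inequality holds because that sum is an average of entries of $\Phi$ with $z=1$.

The matrix $((-1)^{w(a)})$ on $V\times W$ has orthogonal rows of squared norm $2q$. Its sum over a rectangle $X\times Y$ is therefore at most $\sqrt{2q|X||Y|}$ in absolute value (Lindsey's lemma). So a rectangle with $|X||Y|\ge8q$ has at most three times as many pairs in $Z$ as outside $Z$.

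For each $\pi$, order $V$ and $W$ by decreasing $\bar f_\pi$ and $\bar g_\pi$. Call a pair *late* if the product of its two positions exceeds $8q$. At most $8q(1+\ln q)\le16qb$ pairs are not late.

A level rectangle $\{\bar f_\pi>t\}\times\{\bar g_\pi>t'\}$ that contains a late pair has more than $8q$ elements. Integrating the preceding rectangle bound over $t,t'>0$ gives
$$\sum_{\text{late pairs in }Z}\bar f_\pi\bar g_\pi\le3\sum_{\text{pairs outside }Z}\bar f_\pi\bar g_\pi .$$
By (A.3), the pair $(\mathbf a_i,\mathbf w_i)$ is late for $\Pi$ with probability at most $6\gamma$. Reveal first whether it is late. Since $|Z|=q^2$, this yields
$$H(\mathbf a_i,\mathbf w_i\mid\Gamma_i,\Pi)\le1+\log(16qb)+6\gamma b.\tag{A.4}$$

**Step 3: summation.** The chain rule, in increasing order for $\mathbf a$ and decreasing order for $\mathbf w$, gives
$$H(\mathbf a\mid\mathbf w,\Pi)\le\sum_iH(\mathbf a_i\mid\mathbf w_i,\Gamma_i,\Pi),\qquad H(\mathbf w\mid\mathbf a,\Pi)\le\sum_iH(\mathbf w_i\mid\mathbf a_i,\Gamma_i,\Pi).$$
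The two $i$-th terms sum to at most the left side of (A.4). Adding (A.2), we obtain
$$H(\mathbf a,\mathbf w\mid\Pi)\le\ell\big((1+6\gamma)b+\log(64b)\big)+\log(4\ell^2).$$
Finally,
$$\log\operatorname{rank}_+\Phi\ge H(\Pi)\ge2b\ell-H(\mathbf a,\mathbf w\mid\Pi),$$
which proves (A.1). ∎

## Appendix B: Proof of Lemma 4

The argument combines a standard dyadic pruning with the collision estimate of Impagliazzo et al. (1989).

View $\mathcal A$ as the leaves of its prefix tree, with one level per group. Process the levels $i=r,\dots,1$ in turn. When level $i$ is processed, all remaining nodes of depth $i$ carry equally many leaves. Classify the nodes of depth $i-1$ by the integer part of the logarithm of their number of children. There are at most $\kappa b+1$ classes. Keep the class carrying the most leaves, say class $d_i$, and keep exactly $2^{d_i}$ children of each of its nodes.

Each level retains at least a fraction $1/(4\kappa b)$ of the leaves. Hence
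$$\sum_id_i\ge\log|\mathcal A|-r\log(4\kappa b).$$
Let $J$ consist of the first $t_i=\lfloor d_i/b\rfloor$ positions of group $i$, for each $i$. Then $b|J|\ge\sum_id_i-rb$, which gives the required bound on $|J|$.

Let $\mathbf a$ be uniform on the remaining records, and let $E_i$ be the first $t_i$ symbols of $\theta\mathbf a_i$. Given the earlier groups, $\mathbf a_i$ is uniform on $2^{d_i}$ values. For uniform $\theta$, two distinct values give the same $E_i$ with probability $q^{-t_i}$. The conditional collision probability of $E_i$ therefore has mean at most $2^{-d_i}+q^{-t_i}\le2q^{-t_i}$.

Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality,
$$\mathbb E_\theta H(E_i\mid\mathbf a_{<i})\ge bt_i-1.$$
For fixed $\theta$, the earlier groups determine $E_{<i}$, so the chain rule gives
$$\mathbb E_\theta H(E_1,\dots,E_r)\ge b|J|-r.$$
For some $\theta$, the projection thus takes at least $2^{-r}q^{|J|}$ values. ∎
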